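# Entailment in Probability under Structured Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bamber showed that, under a uniform distribution over models, entailment in probability of thresholded generalizations coincides with depth entailment, a version of System-$Z^+$. His theorem is extended here to all *tame* priors. These include Dirichlet priors, Bayesian-network priors with independent beta rows, and all semialgebraic priors. A conclusion is entailed if and only if it is satisfied by every *dominant* ranking, and the dominant rankings are found by linear programming. Consequently, entailment in probability remains decidable when the models are restricted by fixed polynomial conditions with rational coefficients, such as conditional independence. For network priors, with thresholds written in binary, it is $\Delta_3^p$-complete. Finally, among tame priors under which every atom almost surely has positive probability, a necessary and sufficient condition is given for agreement with System-$Z^+$ on all premises that exclude no atom. For network priors, the condition is that the graph be complete and that the hyperparameters obey explicit linear inequalities.

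## 1 INTRODUCTION

### 1.1 TRUSTWORTHY CONCLUSIONS

A thresholded generalization says that, among the objects with one property, the proportion lacking a second property is below a small threshold. When should one such statement be inferred from others? Bamber (1996) proposed drawing a probability function uniformly at random from those that satisfy the premises, and accepting a conclusion if it is unlikely to fail. His main theorem says that the accepted conclusions are, apart from degenerate cases, those of Goldszmidt and Pearl's (1991, 1992) System-$Z^+$.

How much does this depend on the uniform prior? Bamber (1996, Section 5.4) observed that nothing changes if the density is bounded above and bounded away from zero, or if the prior is one of certain Dirichlet distributions.

### 1.2 STRUCTURED PRIORS

Many priors in common use are of neither kind. For example, describe a probability function by the successive conditional probabilities of three properties $\sigma_1,\sigma_2,\sigma_3$, and let these be independent and uniform, as in Cooper and Herskovits (1992). Consider:

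(i) Nearly everything either lacks $\sigma_1$ or has both $\sigma_2$ and $\sigma_3$.

(ii) Nearly everything with $\sigma_1$ has both $\sigma_2$ and $\sigma_3$.

System-$Z^+$ infers (ii) from (i). But the prior probability that (i) has exception rate at most $\delta$ is at least $\delta$, because it suffices for $\sigma_1$ to be rare. The prior probability that (ii) has exception rate at most $\psi\delta$ is at most $\psi^2\delta^2$. Given the premise, then, the conclusion holds with probability $O(\delta)$.

A second difficulty arises when some properties are known to be independent. The admissible probability functions then typically form a curved set of measure zero, to which Bamber's theorem does not apply.

This paper determines what is entailed in such situations.

## 2 SYNTAX AND SEMANTICS

Let $\mathcal L$ be a propositional language with primitive propositions $\sigma_1,\dots,\sigma_r$, tautology $t$ and contradiction $f$. Let $W$ be its set of $2^r$ atoms. A *model* is a probability function $\pi$ on $W$, and $\mathcal M$ is the simplex of models. The *exception rate* $\pi^*(\neg\beta|\alpha)$ is $\pi(\alpha\wedge\neg\beta)/\pi(\alpha)$, or zero if $\pi(\alpha)=0$.

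A *thresholded generalization* is an expression $\alpha\Rightarrow^k\beta$, where $k$ is a positive integer or $\infty$. Throughout, the premises are
$$\mathcal A=\{\alpha_i\Rightarrow^{k_i}\beta_i: i=1,\dots,m\}.$$
For a vector $\Psi=(\psi_1,\dots,\psi_m)$ of positive numbers and $0<\delta<1$, let
$$\mathcal M_{\Psi,\delta}(\mathcal A)=\{\pi:\pi^*(\neg\beta_i|\alpha_i)\le\psi_i\delta^{k_i}\text{ for all }i\},$$
where $\delta^\infty=0$. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants.

### 2.1 ENTAILMENT UNDER A PRIOR

A *prior* is a Borel probability measure $\mu$ on $\mathcal M$. The next definition adapts Definition 15 of Bamber (1996).

**Definition 1** *$\mathcal A$ is $\mu$-consistent if $\mu[\mathcal M_{\Psi,\delta}(\mathcal A)]>0$ for all $\Psi$ and $\delta$. In that case, let $\Pi$ have the distribution $\mu$ conditioned on $\mathcal M_{\Psi,\delta}(\mathcal A)$. Write $\mathcal A\models_\mu\gamma\Rightarrow^j\zeta$ if either $\mathcal A$ is not $\mu$-consistent or, for every $\Psi$ and $\eta>0$, there is a $\psi>0$ such that*
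$$\Pr[\Pi^*(\neg\zeta|\gamma)\le\psi\delta^j]\ge1-\eta$$
*for all sufficiently small $\delta$.*

Bamber also allows premises whose models form a set of measure zero, by using the uniform measure of lower dimension. That convention is treated in Section 5.1.

### 2.2 RANKINGS

Rankings go back to Spohn (1988). Real values are needed here.

**Definition 2** *A ranking is a function $\kappa:W\to[0,\infty]$ with minimum zero. Put $\kappa(\rho)=\min\{\kappa(w):w\models\rho\}$, with $\min\emptyset=\infty$. The ranking satisfies $\alpha\Rightarrow^k\beta$ if*
$$\kappa(\alpha\wedge\neg\beta)\ge\kappa(\alpha)+k.\tag{1}$$

The following is the real-valued form of a known fact (Goldszmidt & Pearl, 1991; Bamber, 1996, Proposition 21).

**Proposition 3** *If some ranking satisfies $\mathcal A$, there is a pointwise least one, $d_{\mathcal A}$. Its finite values are integers.*

*Proof.* Eq. 1 is preserved by pointwise infima and by rounding down. ∎

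Say that $\mathcal A$ *depth entails* a conclusion if $d_{\mathcal A}$ satisfies it, or if no ranking satisfies $\mathcal A$. Bamber's Theorem 27 identifies depth entailment with entailment in probability under the uniform measure. His Theorem 28 relates it to System-$Z^+$.

### 2.3 GOALS

The first goal is to find what replaces $d_{\mathcal A}$ under other priors (Theorem 10), and thereby to obtain a decision procedure (Theorems 12 and 14). The second is to determine when the result is still depth entailment (Theorems 16 and 19).

## 3 TAME PRIORS

### 3.1 CHARTS

**Definition 4** *A chart $c$ consists of a dimension $n\ge1$, a vector $a\in(0,\infty)^n$, a set of live atoms, and a vector $b_w\in[0,\infty)^n$ for each live atom $w$. For $y\in[0,\infty)^n$, put $\kappa_y(w)=b_w\cdot y$ if $w$ is live, and $\kappa_y(w)=\infty$ otherwise. The cost of $y$ is $a\cdot y$. Let $\nu_c$ be the measure $e^{-a\cdot y}dy$.*

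*A finite list of charts is an atlas for $\mu$ if there are Borel maps $\Phi_c:(0,\infty)^{n}\to\mathcal M$ and a constant $C$ such that, for all $c,y,w$ and all Borel $B\subseteq\mathcal M$,*
$$C^{-1}e^{-\kappa_y(w)}\le\Phi_c(y)(w)\le Ce^{-\kappa_y(w)},\tag{2}$$
$$C^{-1}\mu(B)\le\sum_c\nu_c(\Phi_c^{-1}B)\le C\mu(B).\tag{3}$$
*A prior is tame if it has an atlas.*

By Eq. 2, $\min_w\kappa_y(w)$ is bounded. Being homogeneous in $y$, it is zero, so every $\kappa_y$ is a ranking. The boundary of the orthant is null and will be ignored in computing measures.

Multiplying a prior by a density bounded above and away from zero preserves its atlas. The union of the atlases of finitely many priors is an atlas for any mixture of them with positive weights.

### 3.2 DIRICHLET AND NETWORK PRIORS

A *network prior* is given by a directed acyclic graph on $\sigma_1,\dots,\sigma_r$. For each proposition and each assignment to its parents, there is a *row* of two conditional probabilities $(\theta,1-\theta)$, called *entries*. The rows are independent, with densities proportional to $\theta^{a-1}(1-\theta)^{a'-1}$. The positive numbers $a,a'$ may vary from row to row and are called the *weights* of the two entries. The probability of an atom is the product of the $r$ entries that it uses.

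**Proposition 5** *Dirichlet priors on any face of $\mathcal M$, and all network priors, are tame.*

*Proof.* Consider a Dirichlet prior with parameters $a_w$, $w\in U$. For each $v\in U$, take coordinates $y_w$, $w\in U\setminus\{v\}$, put $y_v=0$, and let $\Phi(y)(w)$ be proportional to $e^{-y_w}$ on $U$. This parametrizes the region where $v$ is the most probable atom. In these coordinates the density is proportional to
$$\prod_{w\in U}\pi(w)^{a_w}\asymp e^{-\sum a_wy_w}.$$
Thus every ranking that is finite exactly on $U$ occurs, with cost $\sum_{w\in U}a_w\kappa(w)$. If $|U|=1$, use one dummy coordinate.

For a network prior, a chart selects the smaller entry in each row. Write that entry as $e^{-y}/2$. The other lies in $[1/2,1]$, and the density of $y$ is comparable to $e^{-ay}$, where $a$ is the weight of the selected entry. Taking products gives Eqs. 2 and 3. ∎

So a point of the network atlas gives each entry a non-negative *exponent*, with at least one zero in every row. Its cost is the weighted sum of the exponents, and $\kappa_y(w)$ is the sum of the exponents used by $w$.

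### 3.3 SEMIALGEBRAIC PRIORS

A set is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. See Bochnak, Coste and Roy (1998) for the standard facts about dimension and cell decomposition used below.

**Definition 6** *A prior is semialgebraic if it is the distribution of $p(\theta)$, where $\theta$ has density proportional to $h$ on $\Theta\subseteq\mathbb R^n$, and where $\Theta$, $p:\Theta\to\mathcal M$ and $h:\Theta\to(0,\infty)$ are semialgebraic.*

**Proposition 7** *Every semialgebraic prior has an atlas with integer vectors. One can be computed from formulas with rational coefficients that define $\Theta$, $p$ and $h$.*

The proof uses resolution of singularities (Hironaka, 1964; Kollár, 2007) in the following form. Let $X$ be an irreducible projective variety over $\mathbb R$, and $E$ a proper closed subset containing its singular locus. Then there are a smooth projective variety $\tilde X$ and a morphism $\tau:\tilde X\to X$, an isomorphism over $X\setminus E$, such that $\tau^{-1}E$ is a simple normal crossing divisor.

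*Proof.* It suffices to find finitely many injective semialgebraic $C^1$ maps $\phi:(0,1)^n\to\Theta$ with two features. Their images cover $\Theta$ except for a set with empty interior. And, for each map, there are integer vectors $a,b_w$ with
$$h(\phi(u))\,|\det D\phi(u)|\asymp u^{a-\mathbf 1},\qquad p(\phi(u))(w)\asymp u^{b_w}\ \text{ or }\ p(\phi(u))(w)\equiv0.\tag{4}$$
Indeed, integrability of $h$ forces $a>0$, and boundedness of $p$ forces $b_w\ge0$. The uncovered set is semialgebraic and hence null. Substituting $u_i=e^{-y_i}$ gives Eqs. 2 and 3, overlaps contributing only a bounded factor.

Let $G$ be the graph of $(p,h)$, which has dimension $n$. Choose a finite list of polynomials, including all coordinate functions, whose signs determine membership in $G$. Consider the irreducible components $X$ of the projective Zariski closure of $G$. Discard those whose projection to the $\theta$-space is not dominant, since they account for a set of dimension less than $n$.

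Each remaining $X$ has dimension $n$, and the form $\omega=d\theta_1\wedge\dots\wedge d\theta_n$ is not identically zero on it. Choose a proper closed $E\subset X$ that contains the singular points, the points at infinity, the zeros of $\omega$, and the zeros of each listed polynomial not identically zero on $X$. Apply resolution.

At each real point of $\tilde X$ there are regular local coordinates $u$ in which $\tau^{-1}E$ is a union of coordinate hyperplanes. The coefficient of $\tau^*\omega$, and each listed polynomial not identically zero on $X$, is there a unit times a monomial with integer exponents. After rescaling, these coordinates identify a neighborhood semialgebraically with $[-1,1]^n$, on which the units do not vanish. The real points of $\tilde X$ form a compact set, so finitely many of the open cubes cover them.

On an open orthant of a cube, the listed polynomials have constant signs. Hence $\tau$ maps the orthant either into $G$ or into its complement. Keep the orthants of the first kind, reflect them onto $(0,1)^n$, and let $\phi=\theta\circ\tau$. This map is injective, because $\tau$ is injective off $\tau^{-1}E$ and $G$ is a graph. Eq. 4 holds, and only sets of dimension less than $n$ have been left uncovered.

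For computability, fix the number of maps, the exponent vectors, and formulas with indeterminate coefficients for the graphs of the maps. The existence of coefficients and constants with the two required features is a first-order sentence about the real field, so it is decidable (Tarski, 1951). Enumerate these choices until one succeeds. ∎

## 4 NONMONOTONIC ENTAILMENT

Fix a tame prior and any one of its atlases.

### 4.1 DOMINANT RANKINGS

For each chart, let $S_c=\{y\ge0:\kappa_y\text{ satisfies }\mathcal A\}$. This set is a finite union of polyhedra, as follows.

Call $\alpha\Rightarrow^k\beta$ *idle* in $c$ if no live atom satisfies $\alpha\wedge\neg\beta$. An idle generalization is satisfied by every $\kappa_y$ and has exception rate zero at every $\Phi_c(y)$. If a non-idle premise has $k_i=\infty$, then $S_c$ is empty. Otherwise, choose a live *witness* $v_i\models\alpha_i$ for each non-idle premise, and form the polyhedron
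$$P=\{y\ge0:(b_w-b_{v_i})\cdot y\ge k_i\text{ for all non-idle }i\text{ and all live }w\models\alpha_i\wedge\neg\beta_i\}.\tag{5}$$
The nonempty polyhedra so obtained are called *pieces*. Their union is $S_c$. Every piece has an interior point, because it contains all positive points near $2y$ whenever it contains $y$.

Let $\lambda(P)$ be the least cost on $P$, and $F(P)$ the face where it is attained. This face is compact because $a>0$.

**Definition 8** *Suppose some chart has a piece. Let $\lambda$ be the least $\lambda(P)$ over all charts, and let $q$ be the greatest dimension of $F(P)$ among pieces with $\lambda(P)=\lambda$. A piece is dominant if $\lambda(P)=\lambda$ and $\dim F(P)=q$. The dominant rankings are the $\kappa_y$ with $y\in F(P)$ for some dominant $P$.*

In words, one first minimizes the cost and then keeps the optimal faces of greatest dimension.

The dominant rankings depend only on the *optimal sets* $O_c=\{y\in S_c:a\cdot y=\lambda\}$. They come from exactly those $y$ all of whose neighborhoods meet $O_c$ in dimension $q$.

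### 4.2 THE MASS OF A POLYHEDRON

Estimates of the following kind are familiar from the asymptotics of Laplace integrals.

**Lemma 9** *Let $P\subseteq[0,\infty)^n$ be a polyhedron with an interior point, and let $\nu=e^{-a\cdot y}dy$ with $a>0$. Suppose the least cost $\lambda$ on $P$ is attained on a face $F$ of dimension $q$. There are $C,\epsilon>0$ such that, for $T\ge1$ and $s\ge0$,*
$$\nu(TP)\asymp T^qe^{-\lambda T},\tag{6}$$
$$\nu\{y\in TP:\operatorname{dist}(y,TF)\ge s\}\le CT^qe^{-\lambda T}e^{-\epsilon s}.\tag{7}$$

*Proof.* Let $B$ be a ball in $P$. By convexity, $(T-1)F+B\subseteq TP$. This set has volume at least a constant times $T^q$, and the cost on it is at most $\lambda T+O(1)$. That gives the lower bound in Eq. 6.

Hoffman (1952) showed that the distance to a nonempty polyhedron is at most a constant times the greatest violation of its defining inequalities. Applying this to $F$ and scaling gives an $H\ge1$ with
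$$\operatorname{dist}(y,TF)\le H(a\cdot y-\lambda T)\qquad(y\in TP).$$
For an integer $l\ge0$, the part of $TP$ where $l\le a\cdot y-\lambda T<l+1$ therefore lies within distance $H(l+1)$ of $TF$. Its volume is $O(T^q(l+1)^n)$, so its mass is $O(T^qe^{-\lambda T}(l+1)^ne^{-l})$. Summing over $l+1\ge s/H$ gives Eq. 7. Taking $s=0$ completes Eq. 6. ∎

### 4.3 ENTAILMENT IN PROBABILITY

**Theorem 10** *Let $\mu$ be tame. Then $\mathcal A$ is $\mu$-consistent if and only if some chart has a piece. In that case,*
$$\mathcal A\models_\mu\gamma\Rightarrow^j\zeta\quad\text{if and only if every dominant ranking satisfies }\gamma\Rightarrow^j\zeta.$$
*More precisely, for each $\Psi$ the following hold for all sufficiently small $\delta$, with constants independent of $\delta$.*

**(a)** $\mu[\mathcal M_{\Psi,\delta}(\mathcal A)]\asymp\delta^\lambda\log^q(1/\delta)$.

**(b)** *If every dominant ranking satisfies the conclusion, there are $C,\epsilon>0$ such that, simultaneously for all $\psi\ge1$,*
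$$\Pr[\Pi^*(\neg\zeta|\gamma)>\psi\delta^j]\le C\left(\psi^{-\epsilon}+\frac1{\log(1/\delta)}\right).$$

**(c)** *Otherwise, there are a real $j'<j$ and an $\eta>0$ such that $\Pr[\Pi^*(\neg\zeta|\gamma)\ge\delta^{j'}]\ge\eta$.*

*Proof.* Put $T=\log(1/\delta)$. For a generalization $\alpha\Rightarrow^k\beta$ that is not idle in $c$, define its *gap* by
$$g(y)=\kappa_y(\alpha\wedge\neg\beta)-\kappa_y(\alpha).$$
The gap is finite, Lipschitz and positively homogeneous. Summing Eq. 2 over atoms gives
$$\Phi_c(y)^*(\neg\beta|\alpha)\asymp e^{-g(y)}.\tag{8}$$
For $s>0$, a point lies in $sS_c$ exactly when the gap of every non-idle premise is at least $sk_i$. Since $k_i\ge1$, Eq. 8 yields a constant $L$, depending on $\Psi$, such that for $T>L$ and within the open orthant,
$$(T+L)S_c\subseteq\Phi_c^{-1}[\mathcal M_{\Psi,\delta}(\mathcal A)]\subseteq(T-L)S_c.\tag{9}$$
If a non-idle premise has $k_i=\infty$, all three sets are empty.

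If there are no pieces, Eqs. 3 and 9 show that the premises have probability zero for small $\delta$. Otherwise, apply Eq. 6 to each piece. Summed over charts, both outer sets in Eq. 9 have mass comparable to $T^qe^{-\lambda T}$. This proves (a). It also proves consistency, since $\mathcal M_{\Psi,\delta}(\mathcal A)$ grows with $\delta$.

For (b), cover the failure event by the sets $(T-L)P$. The pieces that are not dominant have total mass $O(T^{q-1}e^{-\lambda T})$, so they contribute $O(1/T)$ to the conditional probability.

Now let $P$ be dominant. If the conclusion is idle in its chart, $P$ contributes nothing. Otherwise its gap $g$ is at least $j$ on $F(P)$, so $j$ is finite. With $\Lambda>0$ a Lipschitz constant of $g$,
$$g(y)\ge j(T-L)-\Lambda\operatorname{dist}(y,(T-L)F(P)).$$
By Eq. 8, failure implies $g(y)\le jT-\log\psi+O(1)$. The distance is then at least $(\log\psi)/\Lambda-O(1)$. By Eq. 7 and (a), such points contribute $O(\psi^{-\epsilon})$ for some $\epsilon>0$. This proves (b).

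For (c), choose a dominant $P$ and a point $y_0\in F(P)$ whose ranking violates the conclusion. Then the conclusion is not idle, and there are real numbers with $g(y_0)<j''<j'<j$. Take a closed cube $Q$ centered at $y_0$ on which $g\le j''$.

By convexity, $P\cap Q$ has an interior point, and its optimal face $F(P)\cap Q$ has dimension $q$. So $(T+L)(P\cap Q)$ has mass comparable to $T^qe^{-\lambda T}$. Its models satisfy the premises by Eq. 9. By Eq. 8, their exception rate for the conclusion is at least a constant times $\delta^{j''}$, which exceeds $\delta^{j'}$ for small $\delta$. Eq. 3 and (a) now give (c).

Finally, (b) implies entailment and (c) excludes it. ∎

**Example 11** Minimizing the cost is not enough. Let $\sigma_1,\sigma_2,\sigma_3$ be independent properties whose probabilities are independent and uniform. Take the single premise
$$(\sigma_1\wedge\sigma_2)\vee(\neg\sigma_1\wedge\neg\sigma_2\wedge\sigma_3)\Rightarrow^1\neg(\sigma_1\wedge\sigma_2\wedge\sigma_3).$$
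Let $z_i$ be the exponent of $\sigma_i$ minus that of $\neg\sigma_i$. The cost is $\sum|z_i|$, and the premise says that $z_3\ge1$ or $z_1+z_2\ge1$. The cheapest points are $(0,0,1)$ and the segment from $(1,0,0)$ to $(0,1,0)$. Only the segment is dominant. Hence $t\Rightarrow^1\neg(\sigma_1\wedge\sigma_2)$ is entailed, although a cheapest ranking violates it.

Moreover, the models with $\pi(\sigma_3)\le\psi_1\delta$ and $\pi(\sigma_1),\pi(\sigma_2)\ge1/2$ satisfy the premise and have posterior probability comparable to $1/\log(1/\delta)$. So the logarithmic term in (b) cannot be improved in general.

## 5 DECISION PROCEDURE

### 5.1 TESTING FOR ENTAILMENT IN PROBABILITY

Suppose background knowledge restricts the models to a semialgebraic set $V\subseteq\mathcal M$ that does not depend on $\delta$. Such knowledge may include conditional independences, numerical probabilities, comparisons of probabilities, and Boolean combinations of these.

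Define $\models_V$ as in Definition 1, but with $\Pi$ uniform on $V\cap\mathcal M_{\Psi,\delta}(\mathcal A)$. Here *uniform* refers to the normalized Hausdorff measure in the dimension of that set. (Bounded semialgebraic sets have finite measure in their own dimension.) If the set is empty for small $\delta$, everything is entailed. For $V=\mathcal M$, this is Bamber's definition.

**Theorem 12** *There are algorithms that, given premises and a conclusion, decide*

**(a)** *$\models_\mu$, given also a rational atlas for $\mu$, or a semialgebraic description of $\mu$ with rational coefficients;*

**(b)** *$\models_V$, given also a description of $V$ with rational coefficients.*

*Proof.* (a) Obtain an atlas, using Proposition 7 if necessary. List the polyhedra in Eq. 5, and find the pieces, their least costs and the dimensions of their optimal faces by linear programming. If there are no pieces, accept. If $j=\infty$, check that the conclusion is idle in every chart with a dominant piece. For finite $j$, the conclusion is rejected exactly when, for some dominant $P$ and live $w\models\gamma\wedge\neg\zeta$, the linear system
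$$y\in F(P),\qquad(b_w-b_v)\cdot y<j\ \text{ for all live }v\models\gamma\tag{10}$$
has a solution.

(b) By cylindrical decomposition, partition $V$ into finitely many cells on each of which the set of atoms with positive probability is constant. Each cell is a point, or the graph of a continuous semialgebraic map over an open subset of a coordinate plane. Its parametrization $p$ is $C^1$ outside a set of lower dimension, and Hausdorff measure has the semialgebraic density $\sqrt{\det(Dp^{\mathsf T}Dp)}$. Hence, for each dimension $l$ that occurs, the uniform measure $\mu_l$ on the union of the $l$-dimensional cells has a computable atlas.

Exception rates are continuous on each cell, and a rate that vanishes at one point of a cell vanishes throughout it. So, if a cell meets $\mathcal M_{\Psi,\delta/2}(\mathcal A)$, then a nonempty relatively open part of it lies in $\mathcal M_{\Psi,\delta}(\mathcal A)$. Each cell therefore either misses $\mathcal M_{\Psi,\delta}(\mathcal A)$ for small $\delta$, or meets it in positive measure for all $\delta$.

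If $\mathcal A$ is $\mu_l$-consistent for no $l$, everything is entailed. Otherwise take the largest such $l$. For small $\delta$, the uniform measure on $V\cap\mathcal M_{\Psi,\delta}(\mathcal A)$ is $\mu_l$ conditioned on the premises. Apply (a). ∎

Bamber's theorem is the case without background knowledge.

**Corollary 13 (Bamber, 1996)** *$\models_{\mathcal M}$ is depth entailment.*

*Proof.* Take the relatively open faces of $\mathcal M$ as the cells. By Proposition 5, the atlas of $\mu_l$ yields exactly the rankings with $l+1$ finite values, and the least cost of each is the sum of those values. If no ranking satisfies $\mathcal A$, both relations accept everything. Otherwise, every ranking satisfying $\mathcal A$ is at least $d_{\mathcal A}$. So the largest consistent $l$ is one less than the number of finite values of $d_{\mathcal A}$, and $d_{\mathcal A}$ is the only cheapest ranking for that $l$. ∎

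### 5.2 COMPLEXITY

The class $\Delta_3^p$ consists of the problems solvable in polynomial time with a $\Sigma_2^p$ oracle.

**Theorem 14** *Let the input consist of a network prior with all its weights listed as rational numbers, together with premises and a conclusion whose finite superscripts are written in binary. Deciding $\models_\mu$ is $\Delta_3^p$-complete. It remains so for graphs without edges and with all weights equal to one.*

*Proof. Membership.* Every atom is live, so idleness is tested with an NP oracle. This disposes of infinite superscripts.

A chart and its witnesses have polynomial size, and each $b_w$ is a zero-one vector computable in polynomial time. Membership of a rational point in the polyhedron of Eq. 5 is thus in coNP. The vertices of a rational polyhedron have size polynomial in the dimension and the size of a single inequality, however many inequalities there are (Schrijver, 1986, Theorem 10.2).

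Consequently, the existence of a piece with a point of cost at most a given number is a $\Sigma_2^p$ question. Such questions decide consistency and, by binary search among rationals of polynomial size, determine $\lambda$. Next, $q$ is the largest number for which some piece contains $q+1$ affinely independent points of cost $\lambda$. These points may be taken to be vertices, so $q$ is also found with the oracle.

One more query asks for such a piece and such points, together with an atom $w\models\gamma\wedge\neg\zeta$ and a solution of Eq. 10. If Eq. 10 is solvable, it has a solution of polynomial size: maximize a common slack, capped at one, and take an optimal vertex.

*Hardness.* Given a formula $\varphi(x_1,\dots,x_s,z)$, call $\xi\in\{0,1\}^s$ *good* if $\varphi(\xi,z)$ holds for all assignments to the variables $z$. Given that a good $\xi$ exists, it is $\Delta_3^p$-hard to decide whether the lexicographically greatest one has $\xi_s=1$ (Krentel, 1992).

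Add propositions $x_1',\dots,x_s'$, put $K=2^s$, and use the network without edges and with unit weights. Take the premises
$$x_i\vee x_i'\Rightarrow^K\neg(x_i\wedge x_i'),\qquad t\Rightarrow^{2^{s-i}}\neg x_i'\qquad(i=1,\dots,s),$$
$$t\Rightarrow^K\varphi\vee\bigvee_i(x_i\leftrightarrow x_i').$$
The entries are now the literals.

In any solution, the first premise for $i$ forces $x_i$ or $x_i'$ to have exponent at least $K$. Mark one that does, and put $\xi_i=1$ if $x_i'$ is marked and $\xi_i=0$ otherwise. By the premises of the second kind, the cost is at least
$$sK+\sum_{i:\,\xi_i=0}2^{s-i}.\tag{11}$$
If $\xi$ is not good, some atom with $x=\xi$ and $x'=\mathbf1-\xi$ is an exception to the last premise. It uses no marked literal. The unmarked exponents therefore sum to at least $K$, and the cost is at least $(s+1)K$.

If $\xi$ is good, give exponent $K$ to the marked literals, exponent $2^{s-i}$ to $x_i'$ when $\xi_i=0$, and exponent zero to all other literals. The premises of the first two kinds hold. Every exception to the last premise has $x\ne\xi$ and $x'=\mathbf1-x$, so it uses a marked literal. Thus this is a solution. It is the only one with this marking that attains Eq. 11, a cost below $(s+1)K$.

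So the unique cheapest ranking comes from the greatest good $\xi$. It satisfies $t\Rightarrow^K\neg x_s'$ exactly when $\xi_s=1$. ∎

System-$Z^+$ needs only polynomially many satisfiability tests (Goldszmidt & Pearl, 1992). Hence entailment under network priors has no polynomial-time reduction to System-$Z^+$ unless the polynomial hierarchy collapses.

## 6 RELATION TO SYSTEM-$Z^+$

### 6.1 ROBUSTNESS

Call a tame prior *positive* if every atom almost surely has positive probability, or equivalently if every atom is live in every chart. Call $\mathcal A$ *regular* if $d_{\mathcal A}$ exists and is finite on all atoms, so that the premises exclude no atom. Only regular premises can be consistent with a positive prior. All rankings in this section are finite.

**Definition 15** *A positive tame prior is faithful if $\models_\mu$ coincides with depth entailment for all regular premises and all conclusions. The cost of a ranking is*
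$$I(\kappa)=\min\{a\cdot y:\kappa_y=\kappa\text{ in some chart}\},$$
*with $\min\emptyset=\infty$.*

The function $I$ is homogeneous. Its sublevel sets are compact, so it is lower semicontinuous.

For an integer ranking $d$, let $\mathcal A_d=\{t\Rightarrow^{d(w)}\neg w:d(w)>0\}$. These premises say just that $\kappa\ge d$. Let $\lambda(d)$ be their least cost and $D(d)$ their compact set of dominant rankings. Extend both to rational $d$ by scaling. Thus $D(d)$ comes from those polytopes
$$O_c(d)=\{y\ge0:\kappa_y\ge d,\ a\cdot y=\lambda(d)\}$$
that have the greatest dimension. An atom is *deepest* under $d$ if it maximizes $d$.

**Theorem 16** *A positive tame prior is faithful if and only if, for every integer ranking $d$, both* **(a)** *and* **(b)** *hold.*

**(a)** *$I(d)<\infty$, and every ranking $\kappa\ge d$ with $I(\kappa)\le I(d)$ agrees with $d$ at all atoms that are not deepest.*

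**(b)** *For each deepest atom $w$, some $\kappa\in D(d)$ has $\kappa(w)=d(w)$.*

*Faithfulness is decidable from a rational atlas.*

*Proof. Sufficiency.* Let $\mathcal A$ be regular and put $d=d_{\mathcal A}$. Since $I(d)<\infty$, the premises are $\mu$-consistent.

Suppose $\kappa\ge d$ and $I(\kappa)\le I(d)$. Then $\kappa$ satisfies every $\gamma\Rightarrow^j\zeta$ that $d$ satisfies. This is trivial if $\gamma\wedge\neg\zeta$ is unsatisfiable. Otherwise $d(\gamma)<d(\gamma\wedge\neg\zeta)$, so $d(\gamma)$ is attained at an atom that is not deepest. By (a), $\kappa(\gamma)=d(\gamma)$, and Eq. 1 follows.

In particular, every cheapest ranking for $\mathcal A_d$ satisfies $\mathcal A$. Conversely, every ranking that satisfies $\mathcal A$ satisfies $\mathcal A_d$. So the two collections have the same optimal sets, and the dominant rankings for $\mathcal A$ are $D(d)$. By the previous paragraph, they satisfy every depth-entailed conclusion.

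Now suppose $d$ violates $\gamma\Rightarrow^j\zeta$. Choose $w\models\gamma\wedge\neg\zeta$ with $d(w)<d(\gamma)+j$. By (a) or (b), some $\kappa\in D(d)$ has $\kappa(w)=d(w)$. Since $\kappa(\gamma)\ge d(\gamma)$, this ranking also violates the conclusion. By Theorem 10, the prior is faithful.

*Necessity.* Assume faithfulness. No $\mathcal A_d$ entails $t\Rightarrow^1f$, so $\lambda(d)<\infty$. Let $d$ be rational, and let $N$ be any positive integer for which $Nd$ is integral.

If $d(w)>d(v)$, then $Nd$ satisfies $w\vee v\Rightarrow^{N(d(w)-d(v))}v$. By Theorem 10,
$$\kappa(w)-\kappa(v)\ge d(w)-d(v)\quad\text{for all }\kappa\in D(d).\tag{12}$$
Also, for any atom $w$, the ranking $Nd$ violates $t\Rightarrow^{Nd(w)+1}\neg w$. So some $\kappa\in D(d)$ has $\kappa(w)<d(w)+1/N$. Letting $N$ grow and using compactness,
$$\text{for each atom }w,\text{ some }\kappa\in D(d)\text{ has }\kappa(w)=d(w).\tag{13}$$
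This proves (b).

Next, $I(d)=\lambda(d)$ for every rational $d$. This is trivial for $d=0$. If $d$ has a single deepest atom $w$, the ranking supplied by Eq. 13 for $w$ equals $d$, by Eq. 12. In general, fix a deepest atom and multiply all the other values of $d$ by a rational $1-\epsilon$, obtaining $d'$. Then $I(d')=\lambda(d')\le\lambda(d)$. As $\epsilon\downarrow0$, lower semicontinuity gives $I(d)\le\lambda(d)$, and the reverse inequality is immediate.

Finally, suppose that $\kappa\ge d$ and $I(\kappa)\le I(d)$, and that $\kappa(v)>d(v)$ at an atom $v$ that is not deepest. Let $w$ be deepest. For rational $s$ with $0<s<\min\{\kappa(v),d(w)\}-d(v)$, let $d_s$ be $d$ with its value at $v$ increased by $s$. Since $d\le d_s\le\kappa$, this is a ranking, and
$$\lambda(d)\le\lambda(d_s)\le I(\kappa)\le I(d)=\lambda(d).$$
Hence the polytopes $O_c(d_s)$ shrink as $s$ grows. Their greatest dimension takes only finitely many values, so it is the same for some $s<s'$. Then $D(d_{s'})\subseteq D(d_s)$.

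By Eq. 13, some $\kappa'\in D(d_{s'})$ has $\kappa'(w)=d(w)$. Eq. 12 for $d_s$ gives $\kappa'(v)\le d(v)+s$. This contradicts $\kappa'\ge d_{s'}$, and (a) is proved.

*Decidability.* By homogeneity, $d$ may range over rational rankings. The dimension of a nonempty $O_c(d)$ is determined by which of its defining inequalities are tight throughout it. So the criterion is a first-order sentence of linear arithmetic over $\mathbb Q$, which is decidable. ∎

**Corollary 17** *A positive tame prior is faithful if $I$ is finite and strictly increasing in the pointwise order. In particular, every Dirichlet prior on $\mathcal M$ is faithful.*

*Proof.* Condition (a) is immediate, and $D(d)=\{d\}$. ∎

**Example 18** The cost function alone cannot decide faithfulness. Take four atoms. For a ranking with sorted values $0\le x\le x'\le x''$, let
$$I=x+x'+\max\{x'',2x'\}.$$
Divide the rankings into simplicial cones on which $I$ is linear, and use one injective chart for each. Any such list of charts is the atlas of a prior, obtained by taking $\Phi_c(y)(w)$ proportional to $e^{-\kappa_y(w)}$.

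The cheapest rankings above $d$ consist of $d$ alone, or of segments that start at $d$ and raise one deepest atom. So (a) holds and $d\in D(d)$. The prior is faithful, although $I$ is not strictly increasing.

Now add a chart with $a=(3,3,3)$ and $\kappa_y=(y_1+y_2+y_3)(0,0,1,2)$. This leaves $I$ unchanged. But for $d=(0,0,2,3)$ the new chart has a two-dimensional optimal set. Hence $D(d)=\{(0,0,2,4)\}$, and (b) fails.

### 6.2 NETWORK PRIORS

For networks the criterion becomes explicit. Suppose the graph is complete, and list the propositions in its order. Identify atoms with binary strings of length $r$. Identify each nonempty string $u$ of length at most $r$ with the entry for its last bit given the earlier bits. Write $a_u$ for the weight of that entry, $\bar u$ for $u$ with its last bit changed, and $\preceq$ for the prefix order.

**Theorem 19** *A network prior is faithful if and only if its graph is complete and*
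$$a_u>\sum_{u\prec x\preceq w}a_{\bar x}\tag{14}$$
*for every atom $w$ and every nonempty prefix $u$ of $w$.*

*Proof.* An incomplete graph has fewer than $2^r-1$ rows. The rankings of finite cost then lie in finitely many subspaces of dimension less than $2^r-1$. These cannot contain all integer rankings, so Theorem 16(a) fails.

Let the graph be complete. Write $\kappa(u)$ for the minimum of $\kappa$ over the atoms extending $u$, and $u^-$ for $u$ without its last bit. Since every row has a zero exponent, each ranking arises from exactly one assignment of exponents, namely $\kappa(u)-\kappa(u^-)$. Thus
$$I(\kappa)=\sum_ua_u[\kappa(u)-\kappa(u^-)].$$

Suppose Eq. 14 holds. Pass from a ranking to a larger one by raising one atom $w$ at a time. Except at finitely many values of $\kappa(w)$, the strings whose minimum is rising are the $x$ with $u\preceq x\preceq w$, for some prefix $u$. This prefix is nonempty because the overall minimum stays zero. The exponent of $u$ rises at rate one, the exponents of the $\bar x$ with $u\prec x\preceq w$ fall at rate one, and no others change. By Eq. 14, $I$ has positive slope. Being continuous and piecewise linear, it is strictly increasing, and Corollary 17 applies.

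Suppose Eq. 14 fails for $u$ and $w$. Then $u\ne w$. Let $\kappa$ be one on the atoms extending $u$ and zero elsewhere. Let $d$ agree with $\kappa$ except that $d(w)=0$. Then
$$I(\kappa)=a_u\le\sum_{u\prec x\preceq w}a_{\bar x}=I(d),$$
while $w$ is not deepest under $d$. So Theorem 16(a) fails. ∎

In particular, when $r\ge2$, no network prior with uniform rows is faithful. By contrast, take a complete graph with the likelihood-equivalent weights $a_u=\sum_{w\succeq u}a_w$ of Heckerman, Geiger and Chickering (1995). The two sides of Eq. 14 then differ by $a_w>0$, so these weights and all nearby ones are faithful.

### 6.3 WHAT IS NEW HERE?

The definition of entailment in probability and its identification with depth entailment are due to Bamber (1996), who developed the theory further under the name of near surety (Bamber, 2000). Bamber and Goodman (2001) and Bamber, Goodman and Nguyen (2005) treat thresholds whose relative sizes are unknown. That is a different extension, and it is not covered here. Dirichlet second-order priors already occur in this line of work, and no priority is claimed for the Dirichlet case alone.

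The tools also have precedents. Rankings on networks appear in Goldszmidt and Pearl (1996). Resolution of singularities is the basis of Watanabe's (2009) Bayesian asymptotics. Reading a power and a logarithmic power from a polyhedron goes back to Varchenko (1976), and Lin (2010) applies this method to marginal likelihoods. Proposition 7 and Theorem 10(a) adapt those ideas.

To the author's knowledge, two developments are new. The first is the characterization of entailment in probability by dominant rankings, for every tame prior. It contains Bamber's theorem as a special case, gives a decision procedure under polynomial background knowledge, and determines the complexity for network priors. No efficiency is claimed for computing the atlas of a general semialgebraic prior.

The second is the exact robustness criterion. For positive tame priors and regular premises, Theorem 16 replaces Bamber's sufficient conditions by a necessary and sufficient one, and Theorem 19 makes it explicit for all network priors.

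## References

Bamber, D. (1996). Entailment in probability of thresholded generalizations. *Proc. 12th Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.3555.

Bamber, D. (2000). Entailment with near surety of scaled assertions of high conditional probability. *Journal of Philosophical Logic*, 29, 1–74.

Bamber, D., & Goodman, I. R. (2001). Reasoning with assertions of high conditional probability: Entailment with universal near surety. *Proc. 2nd International Symposium on Imprecise Probabilities and Their Applications*.

Bamber, D., Goodman, I. R., & Nguyen, H. T. (2005). Robust reasoning with rules that have exceptions. *Annals of Mathematics and Artificial Intelligence*, 45.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Cooper, G. F., & Herskovits, E. (1992). A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9.

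Goldszmidt, M., & Pearl, J. (1991). System-Z⁺: A formalism for reasoning with variable-strength defaults. *Proc. AAAI-91*.

Goldszmidt, M., & Pearl, J. (1992). Reasoning with qualitative probabilities can be tractable. *Proc. 8th Conference on Uncertainty in Artificial Intelligence*. arXiv:1303.5406.

Goldszmidt, M., & Pearl, J. (1996). Qualitative probabilities for default reasoning, belief revision, and causal modeling. *Artificial Intelligence*, 84.

Heckerman, D., Geiger, D., & Chickering, D. M. (1995). Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning*, 20.

Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. *Annals of Mathematics*, 79.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49.

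Kollár, J. (2007). *Lectures on Resolution of Singularities*. Princeton University Press.

Krentel, M. W. (1992). Generalizations of Opt P to the polynomial hierarchy. *Theoretical Computer Science*, 97.

Lin, S. (2010). Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. arXiv:1003.5338.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Spohn, W. (1988). Ordinal conditional functions: A dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics, II*. Kluwer.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Varchenko, A. N. (1976). Newton polyhedra and estimation of oscillating integrals. *Functional Analysis and Its Applications*, 10.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
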